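# Variance Depth: Sharp Thresholds for Learning Mean and Variance Causal Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean-variance causal model has one graph for the causes of each conditional mean and another for the causes of each conditional variance. Both are fitted by penalized Gaussian likelihood, with an affine function or a neural network for the log standard deviation. We ask for which pairs of graphs this procedure is consistent when the model is correctly specified. The answer depends on the *variance depth*, the largest number of variance edges on a directed path. At depth at most one, penalized likelihood is consistent. At depth two or more, it fails with probability tending to one, for every polynomially bounded penalty. The failure occurs for almost every affine model and for an open set of networks, although the variance graph is identifiable. The exact Bayesian posterior has a different threshold. Up to depth two, it always concentrates on graphs compatible with the data distribution. At depth three, there is an identifiable five-variable model for which the posterior mass of those graphs tends to zero. Finally, we give a trimmed likelihood score that is consistent at every depth.

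## 1 Introduction

Score-based causal discovery relies on the expectation that a correctly specified, identifiable model will eventually receive the best score. Chikahara [1] introduced separate *mean* and *variance causal graphs*, gave identifiability conditions, and proposed a variational likelihood objective for learning them. That work notes that heteroscedastic likelihoods are ill-posed and adds weight decay as a remedy. It does not study whether the resulting objective is consistent. A small example shows that this depends on the graphs.

**Example 1.1.** Let $E_1,E_2,E_3$ be independent standard Gaussians, and consider a cascade in which each variable controls the variability of the next:
$$X_1=E_1,\qquad X_2=e^{X_1}E_2,\qquad X_3=e^{X_2}E_3 .$$
From samples of $(X_1,X_2)$, penalized likelihood finds the variance edge $X_1\to X_2$. Now include $X_3$. Both graphs are still identifiable. Yet, with probability tending to one, the weight-decayed network likelihood of the graph whose only edge is the variance edge $X_3\to X_1$ is unbounded.

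This raises our question: *which pairs of mean and variance graphs can be learned by likelihood, and which by Bayes' rule?* Both answers are governed by the number of variance edges on a directed path, a quantity that a single moment-agnostic graph does not record. We prove three results.

- **Likelihood has its threshold at depth two** (Section 3.2). Suitable penalties give consistency at depth at most one. At every larger depth, all polynomially bounded penalties fail under a condition that holds for almost every affine model. This includes the variational objective of [1].
- **Bayes' rule has its threshold at depth three** (Section 3.3). Up to depth two, the posterior keeps every true variance edge, at every parameter value. At depth three, it can reject every pair that contains the truth.
- **One modification works at all depths** (Section 4). It suffices to discard the samples of norm above $\log n$ and to raise the edge penalty by three for each discarded sample.

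## 2 Background to Mean-Variance Models

A *pair* $G=(G^M,G^V)$ consists of two directed acyclic graphs on $\{1,\dots,d\}$ with a common topological order. We write $|G|$ for the sum of their edge counts. The Gaussian mean-variance model of [1] is
$$X_j=m_j(X)+e^{s_j(X)}E_j,\qquad j=1,\dots,d, \tag{1}$$
where the $E_j$ are independent standard Gaussians. The inputs of $m_j$ and $s_j$ are masked to the parents of $j$ in $G^M$ and $G^V$, respectively.

We consider two classes for these $2d$ mechanisms:

- **Aff:** $f(x)=a_0+w^\top x$.
- **Net:** $f(x)=a_0+\sum_{k=1}^H a_k\,\sigma(w_k^\top x+b_k)$, with fixed $H\ge2$ and $\sigma(u)=\max(u,\alpha u)$, $0\le\alpha<1$.

Net is the two-layer leaky ReLU parameterization used in [1]. It contains the affine functions, since $\sigma(u)-\sigma(-u)=(1+\alpha)u$. The vector $\theta$ collects all weights and biases, and $p_{G,\theta}$ is the density of (1).

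We observe $n$ independent samples $x_1,\dots,x_n$ from $p_*=p_{G_*,\theta_*}$, which lies in the fitted class. Every edge of $G_*$ is *active*: the corresponding mechanism is not constant in that parent. The model is fixed as $n\to\infty$, and "whp" means with probability tending to one.

Put
$$\ell(G,\theta)=\sum_{i}\log p_{G,\theta}(x_i),\qquad F(G,\theta)=\ell(G,\theta)-\lambda\|\theta\|^2 .$$
Penalized likelihood maximizes
$$F(G,\theta)-\kappa|G| . \tag{2}$$
Its variational form maximizes
$$\mathbb E_{G\sim Q}F(G,\theta)-\Omega(Q) \tag{3}$$
over $\theta$ and over a family of distributions $Q$ whose closure contains all point masses. The objective of [1] has this form, with $\Omega$ a Kullback–Leibler penalty. Objective (2) is the case in which $Q$ is a point mass.

## 3 Variance Depth and Consistency

### 3.1 Variance Depth and Compatible Pairs

The *depth* $\delta(j)$ of a node is the largest number of variance edges on a directed path in $G_*^M\cup G_*^V$ that ends at $j$. An edge lying in both graphs counts as a variance edge. The *variance depth* of $G_*$ is $D=\max_j\delta(j)$.

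Call a pair $G$ *exact* if $p_{G,\theta}=p_*$ for some $\theta$. Call it *compatible* if $\inf_\theta\|p_{G,\theta}-p_*\|_1=0$. The following result, proved in Appendix B, shows that the variance graph is always identifiable in these classes.

**Proposition 3.1.** *Let $G$ be compatible.*

*(a) $G^V\supseteq G_*^V$.*

*(b) If the true gradients $\nabla s_1,\dots,\nabla s_d$ are pairwise distinct almost everywhere, then $G^M\supseteq G_*^M$.*

*(c) If the true mechanisms are affine, then $(G^M,G_*^V)$ is exact.*

We call a score *consistent* if whp it attains its maximum, and every maximizing pair is compatible and has no more edges than any exact pair. A consistent score returns $G_*$ whenever $G_*$ is the unique sparsest compatible pair, for example in case (b). In case (c), it returns exactly the true variance graph.

### 3.2 The Threshold for Penalized Likelihood

The negative result requires that variance causes be able to raise the variance. Let $N_j=X_j-m_j(X)$ be the true innovation at node $j$. Let $S_j$ consist of the variance parents of $j$ and their ancestors in $G_*^M$. Solving $X=m(X)+N$ recursively expresses $s_j$ as a Lipschitz function $\tilde s_j(N)$ of the coordinates in $S_j$.

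Let $L_j$ be the function obtained in the same way after all biases $a_0,b_k$ are set to zero. It is Lipschitz and positively homogeneous, and $\tilde s_j-L_j$ is bounded.

**Assumption 3.2 (Responsiveness).** *For each $j$, there are a closed orthant $O_j\subset\mathbb R^d$ and $c>0$ such that $L_j(u)\ge c\sum_{k\in S_j}|u_k|$ on $O_j$.*

For every pair $G_*$, this holds for Lebesgue-almost every affine parameter and on a nonempty open set of network parameters (Appendix A).

**Theorem 3.3.** *Consider either class.*

*(a) Suppose that $D\le1$, or more generally that $X$ has finite moments of all orders. Then (2) is consistent for $\lambda=n^a$ and $\kappa=n^b$, whenever $0<a<b<1$.*

*(b) Suppose that $D\ge2$ and Assumption 3.2 holds. Fix $K\ge1$. Whp, the following statements hold simultaneously for all $0\le\lambda\le n^K$ and $0\le\Omega\le n^K$.*

- *In Net, and in Aff with $\lambda=0$, objective (3) is unbounded. Indeed, $\sup_\theta F(G^\dagger,\theta)=\infty$ for a pair $G^\dagger$ whose only edge is a variance edge from a node of depth $D$ to a true root.*
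- *In Aff with $\lambda>0$, objective (3) is bounded above. For every $(Q,\theta)$ within $1$ of its supremum, $Q$ gives mass at least $1-1/n$ to pairs with a variance edge leaving a node of depth $D$. Every such edge is false.*

*Proof sketch.* Part (a) follows from the analysis of the trimmed score (Appendix C). For (b), each variance edge on a path adds one exponential to the size of the sample extremes. We show that a small dilation of the upstream innovations barely changes their law, but greatly changes the extreme log-scales of a deepest node. The largest observation of that node therefore exceeds the second largest by more than any power of $n$. A false variance edge can single out this observation, while an intercept fits the corresponding response exactly. The gain exceeds the penalties and the cost of discarding every true edge (Appendix D). ∎

Combining the theorem with Proposition 3.1(c) gives a purely graphical criterion.

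**Corollary 3.4.** *Fix $G_*$ and fit either class. For almost every affine parameter on $G_*$, the following are equivalent:*

1. *For some polynomially bounded $\lambda,\kappa\ge0$, whp (2) has a maximizer and every maximizer has the true variance graph.*
2. *No directed path of $G_*$ contains two variance edges.*

**Remark 3.5 (Deeper networks).** With $k\ge3$ weight layers of width at least two, the objective is unbounded at every variance depth, for every $\lambda$, provided $d,n\ge2$. Choose $c$ between the two largest values of a column $j$. The function $-t^k(x_j-c)_+$ is realized with $\|\theta\|^2=O(t^2)$. Use it as the log-scale of another node, whose constant mean fits the extreme sample. The log-likelihood then grows like $t^k$.

**Remark 3.6 (Scope).** Theorem 3.3 concerns global optima of the objective, with data in fixed units and the exponential link in (1). It does not describe the output of a local optimizer. It also does not conflict with the synthetic experiments of [1], whose generating log-scales are bounded.

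### 3.3 The Threshold for the Bayesian Posterior

Objective (3) maximizes over $\theta$, whereas the posterior it is meant to approximate integrates over $\theta$. Give every pair positive prior mass, and give the coordinates of $\theta$ independent standard Gaussian priors.

**Theorem 3.7.**

*(a) If $D\le2$, then in either class and for every $\theta_*$, the posterior mass of the compatible pairs tends to $1$ in probability.*

*(b) In Aff, consider the depth-three model*
$$\begin{gathered}X_1=E_1,\qquad X_2=e^{X_1}E_2,\qquad X_3=e^{X_2}E_3,\\ X_4=X_1+e^{X_3}E_4,\qquad X_5=X_4-X_1+e^{X_3+X_1}E_5 .\end{gathered} \tag{4}$$
*Both of its graphs are identifiable, but the posterior mass of the compatible pairs tends to $0$ in probability.*

*(c) At any depth, in either class, and for almost every $\theta_*$, the posterior mass of the true variance graph tends to $1$ almost surely.*

*Proof sketch.* Up to depth two, matching the true likelihood costs prior mass $e^{-o(n)}$, while an incompatible pair loses a factor $e^{-cn}$. At depth three, some conditional variances in the sample are so small that one mean coefficient costs more than $e^{-Cn}$ for every $C$. In (4), the posterior can avoid that cost by dropping the mean edges into $X_5$, at a loss of only $O(n)$ in log-likelihood. Part (c) is Doob's argument [16]. See Appendix E. ∎

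Thus, at depth two and for almost every affine model, the exact posterior in Aff gives the true variance graph probability tending to one. The optimum of its approximation (3) gives that graph probability tending to zero.

## 4 Proposed Method

The failure in Theorem 3.3 comes from extreme samples, which suggests discarding them. Trimming introduces a bias, however, and the discarded fraction can decay more slowly than every power of $n$. It turns out that the number of discarded samples itself bounds this bias.

Choose a deterministic radius with $\log n\le\tau=n^{o(1)}$, such as $\tau=\log n$. Let $\nu$ be the number of samples with $\|x_i\|>\tau$. The *trimmed score* is
$$\sum_{i:\,\|x_i\|\le\tau}\log p_{G,\theta}(x_i)-n^a\|\theta\|^2-(n^b+3\nu)\,|G|,\qquad 0<a<b<1. \tag{5}$$
It decomposes over nodes, needs no truncated normalizing constant, and does not require knowledge of $D$.

**Theorem 4.1.** *In either class, the trimmed score is consistent for every $G_*$ and every $\theta_*$.*

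*Proof sketch.* No mean function fits more than $O(\log n)$ retained samples to very high precision. Weight decay dominates the gain from those samples, so the scales can be bounded below. A covering argument then shows that no model beats the truth by more than about $2\,\mathbb E\nu+O(n^a)$. This is less than the price of one edge (Appendix C). ∎

## 5 Related Work

### 5.1 Likelihood-Based Causal Discovery

Identifiability of heteroscedastic causal models is studied in [1–4]. Likelihood consistency is known for additive Gaussian models under moment conditions [6]. Immer et al. [3] obtain a consistent bivariate method from a concave parameterization. Xia et al. [5] prove multivariate recovery by quantile regression, assuming bounded error variances and Cramér-type conditions. Theorem 4.1 needs no moments and allows nonconvex network mechanisms.

The failures of likelihood scoring in [7, 8] arise from misspecification, whereas Theorem 3.3 concerns a correctly specified model. Unbounded likelihood through variance collapse is classical [9, 10]. Wong-Toi et al. [11] study its interaction with regularization in overparameterized regression. Our contribution is to determine which causal graphs produce it in a model of fixed size, despite regularization.

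Jaini et al. [12] study the tails of triangular flows. The linear cost of scaling a two-layer network under weight decay is familiar from [13]. Appendix B uses the permutation argument of LiNGAM [14], and Appendix C uses the Hellinger-affinity bound of Barron and Cover [15].

### 5.2 Bayesian Consistency

Theorem 3.7(a) follows Schwartz's testing method [17], with tests built from Yatracos sets [20]. In place of her Kullback–Leibler condition, we use neighborhoods that shrink with $n$, as in Kleijn [18]. Inconsistency at exceptional parameters is well known for nonparametric priors [19]. Model (4) exhibits it in a finite-dimensional causal model with Gaussian priors.

## 6 Conclusion

Variance depth separates identifiability of mean and variance graphs from their recovery by standard scores. Penalized likelihood first fails at depth two, and the exact posterior first fails at depth three. A trimmed score succeeds at every depth. Our results are asymptotic, and we report no experiments. Two questions remain open: how data-dependent standardization changes the thresholds, and whether the posterior at depth two removes superfluous edges at every parameter value.

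## Appendix A. Assumptions and Preliminaries

**Assumption 3.2.** In Aff, $L_j$ is linear. Its coefficient on $u_k$, for $k\in S_j$, is a polynomial in the edge weights that is positive when all weights are positive. These coefficients are therefore almost everywhere nonzero, and their signs define $O_j$. In Net, $L_j$ depends continuously on $\theta$, uniformly on the unit sphere of $\mathbb R^{S_j}$. The assumption thus defines an open set, which contains the responsive affine models.

**Notation.** Positive constants $c,C$ may change from line to line and do not depend on $n$. Inequalities are asserted for large $n$. Put $R=\sqrt{\log n}$, and let $\exp_t$ be the $t$-fold exponential, with $\exp_0(u)=u$. For fixed $c,C,k>0$ and $t\ge1$,
$$\exp_t(cR)\big/\exp_{t-1}(CR)^k\to\infty . \tag{6}$$
In both classes,
$$\begin{aligned}|f_\theta(x)|&\le C(1+\|\theta\|^2)(1+\|x\|),\\ |f_\theta(x)-f_{\theta'}(x)|&\le C(1+\|\theta\|+\|\theta'\|)(1+\|x\|)\|\theta-\theta'\| .\end{aligned} \tag{7}$$

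Call a sample *typical* if all its noises have absolute value at most $2R$. A sample is atypical with probability at most $2d/n^2$, so whp all samples are typical.

**Lemma A.1.** *In a typical sample, $|X_j|$ and $|N_j|$ are at most $\exp_{\delta(j)}(CR)$. This uses only the noises of $j$ and its ancestors.*

*Proof.* Induct along a topological order. If $j$ has no variance parent, then $|N_j|\le CR$. Otherwise $|s_j|\le C\exp_{\delta(j)-1}(CR)$, which bounds $N_j=e^{s_j}E_j$ as claimed. Finally, $m_j$ is Lipschitz in variables of depth at most $\delta(j)$. ∎

**Cited results.** Consider a family of sets given by a fixed Boolean combination of inequalities between expressions built from polynomials and $\exp$, indexed by finitely many real parameters. Such a family has finite VC dimension [21, 22]. Its empirical probabilities $P_n$ therefore converge to the true probabilities $P_*$ uniformly. Moreover, by [23, Theorem 5.1], whp every member $\mathcal A$ satisfies
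$$P_n(\mathcal A)\le 2P_*(\mathcal A)+C(\log n)/n . \tag{8}$$

## Appendix B. Proof of Proposition 3.1

We first treat affine models and then reduce the general case to them.

**Lemma B.1.** *Two affine models with the same density have the same $\nabla s_j$ for every $j$. If these gradients are pairwise distinct, the models also have the same $\nabla m_j$.*

*Proof.* Write $m(x)=\mu+Bx$, $s_j(x)=c_j+\gamma_j^\top x$ and $J_\gamma=\{j:\gamma_j=\gamma\}$. Use primes for the second model. Then
$$-2\log p(x)=\sum_\gamma e^{-2\gamma^\top x}\sum_{j\in J_\gamma}e^{-2c_j}(x_j-m_j(x))^2+\text{an affine function}.$$
Distinct exponentials are linearly independent over the polynomials. Hence $p$ determines the quadratic part of each inner sum. It follows that rows $J_\gamma$ of $I-B$ and rows $J'_\gamma$ of $I-B'$ are bases of the same space.

By acyclicity, the principal minor of $I-B'$ on $J'_\gamma$ equals $1$. So the minor of $I-B$ with rows $J_\gamma$ and columns $J'_\gamma$ is nonzero. Choose a nonzero term from each such minor. Together these give a permutation $\pi$ with $\pi(J_\gamma)=J'_\gamma$ and $(I-B)_{j,\pi(j)}\ne0$ for all $j$.

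A nontrivial cycle of $\pi$ would be a cycle of the mean graph. Thus $\pi$ is the identity and $J_\gamma=J'_\gamma$. If these sets are singletons, corresponding rows are proportional. Their diagonal entries are $1$, so they are equal. ∎

**Lemma B.2.** *Let $q_t$ be densities on a fixed pair $G$, with mechanisms $m_j^t$ and $\max(s_j^t,-u_t)$. Suppose that $m_j^t,s_j^t$ are in the class, that $u_t\to\infty$ (allowing $u_t=\infty$), and that $q_t\to p_*$ in $L^1$. Then, along a subsequence, all $m_j^t$ and $s_j^t$ converge almost everywhere to finite limits. Moreover, $G$ is compatible.*

*Proof.* Number the nodes in a topological order of $G$. Along a subsequence, the marginal densities of $(X_1,\dots,X_j)$ converge almost everywhere, for every $j$. Since $p_*>0$, the successive conditional densities converge too.

Fix almost any value of the predecessors of $j$. The conditional log-densities are quadratics in $x_j$ that converge for almost every $x_j$, so their coefficients converge. The limit is the logarithm of a probability density, so its leading coefficient is negative. Hence $m_j^t$ and $\max(s_j^t,-u_t)$ have finite limits, and $s_j^t$ has the same limit as the latter. The densities with mechanisms $m_j^t,s_j^t$ thus converge to $p_*$ almost everywhere, and in $L^1$ by Scheffé's lemma. ∎

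*Proof of Proposition 3.1.* Take densities on $G$ converging to $p_*$, and apply Lemma B.2. In Net, pass to a further subsequence along which each masked vector $(w_k,b_k)$ is either always zero or converges after normalization. The zero sets of the limits, together with the breakpoints of the true mechanisms, lie in finitely many hyperplanes.

Take a closed ball that avoids these hyperplanes. On it, the true mechanisms are affine. The approximating mechanisms are eventually affine there, and their coefficients converge. We obtain affine models on $G$ and on $G_*$ whose densities agree on the ball. By analyticity, these two affine densities agree everywhere, so Lemma B.1 applies.

Each true edge has a nonzero partial derivative on some such ball. This proves (a) and (b). If the truth is affine, the affine model obtained on $G$ has density $p_*$ and uses only true variance edges. This proves (c). ∎

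## Appendix C. Proofs of Theorems 4.1 and 3.3(a)

In this appendix, $\ell$ sums over retained samples only, and $\ell_*$ is its value at the truth. Put $\lambda=n^a$, $\kappa=n^b+3\nu$, $\mathcal B=\{\|x\|\le\tau\}$ and $\pi_n=P_*(\mathcal B^c)$. Note that $\pi_n\to0$.

**Step 1: Few samples can be fitted closely.** On $\mathcal B$ we have $p_*\le e^{C\tau}$. Each slab $\{x\in\mathcal B:|x_j-m_j(x)|\le\varepsilon\}$ has volume at most $2\varepsilon(2\tau)^{d-1}$, because $m_j$ does not depend on $x_j$. Take $\varepsilon=e^{-C_0\tau}$, with $C_0$ so large that every slab has probability at most $1/n$. By (8), whp every slab contains at most $C\log n$ samples, simultaneously for all $G$, $\theta$ and $j$.

**Step 2: A floor on the scales.** Replace each $s_j$ by $\max(s_j,\log\varepsilon)$. Denote the resulting density by $\bar p_{G,\theta}$ and its log-likelihood by $\bar\ell$.

For a residual $r$, the function $s\mapsto-s-r^2e^{-2s}/2$ increases for $s\le\log|r|$. The replacement therefore does not decrease a term with $|r|>\varepsilon$. It decreases any other term by at most $|s|+1/2$. Step 1 and (7) give
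$$\ell\le\bar\ell+C\tau(\log n)(1+\|\theta\|^2)\le\bar\ell+\tfrac{\lambda}{2}(1+\|\theta\|^2). \tag{9}$$
Since $\bar\ell\le Cn\tau$, the score tends to $-\infty$ as $\|\theta\|\to\infty$, and so attains its maximum. When all samples are typical, the score at the truth is at least $-Cn\tau$. Every maximizer then satisfies $\|\theta\|\le n$.

**Step 3: A uniform likelihood-ratio bound.** By (7), $\bar\ell$ is $e^{C\tau}$-Lipschitz on $\{\|\theta\|\le n\}$. Hence there is a deterministic net of at most $e^{C\tau}$ parameters on which $\bar\ell$ is approximated within $1$.

For a pair and a net point, put $h^2=1-\int\sqrt{\bar p_{G,\theta}\,p_*}$. Independence gives
$$\mathbb E\,e^{(\bar\ell-\ell_*)/2}=\Big(\pi_n+\int_{\mathcal B}\sqrt{\bar p_{G,\theta}\,p_*}\Big)^n\le e^{n\pi_n-nh^2}.$$
By Markov's inequality and a union bound, whp all pairs and net points satisfy
$$\bar\ell-\ell_*\le 2n\pi_n-2nh^2+C\tau . \tag{10}$$

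**Step 4: Comparison with exact pairs.** For each of the finitely many exact pairs $G^\circ$, fix a parameter that represents $p_*$. Compare it with a maximizer $(\hat G,\hat\theta)$, using (9) and (10) at the net point nearest to $\hat\theta$. This gives
$$2nh^2+\kappa\,(|\hat G|-|G^\circ|)\le 2n\pi_n+C\lambda . \tag{11}$$

Whp, $2n\pi_n\le3\nu+n^b/2$. This is immediate if $n\pi_n\le n^b/4$, and otherwise follows from Chebyshev's inequality for the binomial variable $\nu$. The right side of (11) is therefore smaller than $\kappa$, so $|\hat G|\le|G^\circ|$.

Since $\kappa/n\to0$ in probability, (11) also gives $h\to0$ in probability. For an incompatible pair, Lemma B.2 bounds $h$ away from zero, uniformly in $\theta$ and large $n$. Hence $\hat G$ is compatible whp. This proves Theorem 4.1. ∎

*Proof of Theorem 3.3(a).* If $D\le1$, take $\tau=e^{CR}$ and use Lemma A.1. If all moments are finite, then $nP_*(\|X\|>n^\epsilon)\to0$ for every $\epsilon>0$, and a diagonal choice gives an admissible $\tau$ with $n\pi_n\to0$. In either case $\nu=0$ whp, and then (5) equals (2). ∎

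## Appendix D. Proof of Theorem 3.3(b)

We show in turn that (i) a deepest node has very large log-scales, (ii) its largest observation is isolated, and (iii) this isolation rewards a false edge.

Call a node *leading* if all its parents have smaller depth. The first node of depth $D$ in a topological order is leading. Fix this node $j$.

### D.1 Large Log-Scales

**Lemma D.1.** *Let $k$ be leading with $\delta(k)=t$. Then $P(|N_k|\ge\exp_t(cR))\ge cn^{-1/2}$. If $t\ge1$, then also $P(L_k(N)\ge\exp_{t-1}(cR))\ge cn^{-1/2}$.*

*Proof.* For $t=0$, the node is a root, and $P(|E_k|\ge R/2)\ge n^{-1/2}$.

Let $t\ge1$. Then $k$ has a variance parent of depth $t-1$. From that parent, follow parents of equal depth for as long as possible. These steps use mean edges only, so they end at a leading node $l\in S_k$ of depth $t-1$.

The event $\{|N_l|\ge\exp_{t-1}(cR)\}$ depends only on $|E_l|$ and the noises of depth at most $t-2$. It is independent of the signs of all noises of depth $t-1$, which are also the signs of their innovations. By induction, with probability at least $2^{-d}cn^{-1/2}-2d/n^2$, this event occurs, those signs agree with $O_k$, and the sample is typical.

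All nodes of $S_k$ have depth at most $t-1$. Apply Assumption 3.2 to the vector that keeps only the innovations of depth $t-1$. The Lipschitz property and Lemma A.1 give
$$L_k(N)\ge c|N_l|-C\exp_{t-2}(CR),$$
where the last term is absent if $t=1$. By (6), this proves the second claim. The first follows by also requiring the independent event $|E_k|\ge1$. ∎

### D.2 Isolation of the Largest Observation

Put $A=\exp_{D-1}(C_1R)$, with $C_1$ large. By Lemma A.1, a typical sample satisfies the following bounds on variables and innovations:

- those of depth at most $D-2$ are bounded by $\log A$;
- those of depth at most $D-1$ are bounded by $A$;
- all are bounded by $e^A$.

**Lemma D.2.** *For each fixed $K'$, whp there is an index $i_*$ such that*
$$Y_1:=|x_{i_*j}|\quad\text{and}\quad Y_2:=1+\max_{i\ne i_*}|x_{ij}|$$
*satisfy $Y_1/Y_2\ge(nA)^{K'}$.*

*Proof.* Let $\mathcal I$ be the set of nodes of depth at most $D-1$. It is closed under taking parents. With $\varphi$ the standard Gaussian density, $N_{\mathcal I}$ therefore has density
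$$g(u)=\prod_{k\in\mathcal I}e^{-\tilde s_k(u)}\varphi\big(u_ke^{-\tilde s_k(u)}\big).$$
Let $\mathcal T$ be the set on which all arguments of $\varphi$ lie in $[-2R,2R]$. Put $\eta=1/(R^3\log A)$.

For $k\in\mathcal I$, the Lipschitz function $\tilde s_k$ depends only on coordinates of depth at most $D-2$. On $\mathcal T$, replacing $u$ by $(1+\eta)u$ thus changes $\tilde s_k$ by $O(R^{-3})$. It multiplies each argument of $\varphi$ by $1+O(R^{-3})$. Consequently,
$$g((1+\eta)u)\ge(1-C/R)\,g(u)\qquad(u\in\mathcal T).$$

The variable $L=L_j(N)$ is a positively homogeneous function of $N_{\mathcal I}$. For every $t>0$, a change of variables gives
$$P\big(L>(1+\eta)t\big)\ge\int_{\{L_j>t\}\cap\mathcal T}g((1+\eta)u)\,du\ge(1-C/R)P(L>t)-2d/n^2 .$$
Hence
$$P\big(t<L\le(1+\eta)t\big)\le(C/R)\,P(L>t)+2d/n^2 . \tag{12}$$

Let $L^{(1)}\ge L^{(2)}$ be the two largest sample values of $L$. By Lemma D.1, whp $L^{(2)}\ge\exp_{D-1}(cR)$. Positive values are almost surely distinct, since positive level sets of a positively homogeneous function are null.

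For each sample $i$, condition on the others. When their maximum is positive, apply (12) with $t$ equal to that maximum. The events that sample $i$ is the strict maximum are disjoint, so summing over $i$ gives
$$P\big(0<L^{(2)}<L^{(1)}\le(1+\eta)L^{(2)}\big)\le C/R+2d/n\to0 .$$
Thus, whp,
$$L^{(1)}-L^{(2)}\ge\frac{\exp_{D-1}(cR)}{R^3\log A}. \tag{13}$$
Since $D\ge2$, (6) shows that this exceeds every fixed multiple of $\log(nA)=R^2+\exp_{D-2}(C_1R)$.

Let $i_*$ attain $L^{(1)}$. The noises of node $j$ are independent of all values of $L$, so whp $|E_{i_*j}|\ge1/n$. Because $j$ is leading, $|m_j|\le CA$ in typical samples. Therefore
$$Y_1\ge ce^{L^{(1)}}/n-CA,\qquad Y_2\le CARe^{L^{(2)}} .$$
Together with (13), these bounds prove the lemma. ∎

### D.3 A False Edge Wins

Assume that all samples are typical and that Lemma D.2 holds with $K'=K+1$. This event does not depend on $\lambda$ or $\Omega$.

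Let $r$ be a true root, and let $G^\dagger$ contain only the variance edge $j\to r$. For $k\ne r$, set $m_k=0$ and $s_k=A$. With $\zeta$ the sign of $x_{i_*j}$ and $t\ge0$, set
$$m_r=x_{i_*r},\qquad s_r(x)=t\,(Y_2-\zeta x_j).$$

The nodes other than $r$ contribute at least $-CnA$ to $\ell$. At node $r$, sample $i_*$ has residual zero and contributes at least $t(Y_1-Y_2)-C$. Every other sample has $0\le s_r\le2tY_2$ and a residual of size at most $CR$. Hence
$$\ell(G^\dagger,\theta)\ge t\,(Y_1-2nY_2)-CnA\ge tY_1/2-CnA . \tag{14}$$
If $\lambda=0$, this is unbounded in $t$.

**The class Net.** Realize $s_r$ by two units with inner parameters $\pm\sqrt{t/Y_2}\,(-\zeta,Y_2)$ and outer weights $\pm\sqrt{tY_2}/(1+\alpha)$. Then $\|\theta\|^2\le6tY_2+CA^2$. Since $Y_1>12\lambda Y_2$, (14) gives $F(G^\dagger,\theta)\to\infty$ as $t\to\infty$. For each fixed $\theta$, the distribution $Q$ can approach the point mass at $G^\dagger$. So (3) is unbounded.

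**The class Aff with $\lambda>0$.** Here $\ell\le-\sum_{i,k}s_k(x_i)$ is at most linear in $\|\theta\|$, so (3) is bounded above. The construction has $\|\theta\|^2\le2t^2Y_2^2+CA^2$. Taking $t=Y_1/(8\lambda Y_2^2)$ in (14) gives
$$\sup_\theta F(G^\dagger,\theta)\ge\Lambda:=\frac{(Y_1/Y_2)^2}{32\lambda}-Cn^{K}A^2 .$$

Let $\mathcal G$ be the set of pairs with no variance edge leaving a node of depth $D$. For these pairs, all variance inputs are bounded by $A$. Thus, for $G\in\mathcal G$ and every $\theta$,
$$F(G,\theta)\le CnA\|\theta\|-\lambda\|\theta\|^2\le U:=Cn^2A^2/\lambda .$$
Lemma D.2 and $\lambda\le n^K$ imply $\Lambda-U\ge(n+1)(n^K+1)$.

Let $(Q,\theta)$ be within $1$ of the supremum of (3), and put $F^+=\max_GF(G,\theta)$. Comparison with point masses gives
$$\mathbb E_QF\ge\max(F^+,\Lambda)-n^K-1 .$$
In particular $F^+\ge\Lambda-n^K-1$, and $Q(\mathcal G)(F^+-U)\le n^K+1$. It follows that $Q(\mathcal G)\le1/n$.

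Finally, a true variance edge cannot leave a node of depth $D$, since its endpoint would have depth greater than $D$. ∎

## Appendix E. Proof of Theorem 3.7

Here $\ell$ uses all samples, $\ell_*=\ell(G_*,\theta_*)$, and $\Pi$ is the parameter prior.

### E.1 Depth at Most Two

In typical samples, $\|x_i\|\le\exp_2(CR)$ and the true log-scales have absolute value at most $e^{CR}$. Put $\rho=1/\exp_2(C_2R)$, with $C_2$ large. By (7), moving $\theta$ by at most $\rho$ from $\theta_*$ changes every log-scale and standardized residual by at most $n^{-2}$. It therefore changes $\ell$ by at most $1$. This ball has prior mass at least $c\rho^{\dim\theta}$. Since $\log(1/\rho)=o(n)$, whp
$$\int e^{\ell(G_*,\theta)-\ell_*}\,d\Pi(\theta)\ge e^{-o(n)} . \tag{15}$$

Let $G$ be incompatible. Its distributions have total variation distance at least some $\epsilon>0$ from $P_*$. The sets $\mathcal A_\theta=\{p_{G,\theta}>p_*\}$ form a VC class by Appendix A. Hence the event
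$$\mathcal E=\Big\{\sup_\theta|P_n(\mathcal A_\theta)-P_*(\mathcal A_\theta)|\le\epsilon/2\Big\}$$
holds whp.

Under $p_{G,\theta}$, the probability of $\mathcal A_\theta$ is at least $P_*(\mathcal A_\theta)+\epsilon$. Hoeffding's inequality then bounds the probability of $\mathcal E$ under that model by $e^{-n\epsilon^2/2}$. By Fubini's theorem,
$$\mathbb E\Big[1_{\mathcal E}\int e^{\ell(G,\theta)-\ell_*}\,d\Pi(\theta)\Big]\le e^{-n\epsilon^2/2}.$$
Markov's inequality and (15) show that the posterior mass of $G$ tends to zero. There are finitely many pairs, which proves (a). ∎

### E.2 The Depth-Three Counterexample

The five gradients $\nabla s_j$ in (4) are distinct. By Proposition 3.1, the compatible pairs are exactly those containing $G_*$. In particular, both graphs are identifiable.

Fix a compatible $G$. Form $G'$ by deleting every edge into node $5$ except the variance edge $3\to5$. Marginal likelihoods factor over nodes, so only the factors at node $5$ differ. Call them $Z$ and $Z'$. It suffices to show that $Z/Z'\to0$ in probability.

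Write $z_i=x_{i3}$, and let $i_1,i_2$ index its smallest and second smallest values. The event $\{E_1\ge R/2,\ E_2\ge1,\ E_3\le-1\}$ has probability at least $cn^{-1/2}$. Hence, whp,
$$z_{i_1}\le z_{i_2}\le-\exp_2(R/2). \tag{16}$$
Also, whp any two values in the Gaussian first column differ by at least $n^{-3}$.

**Upper bound on $Z$.** Condition on the first four columns. As a function of the fifth column $y$, the factor $Z$ is a probability density. Let $g$ be the true conditional density of $y$. The event
$$\mathcal A=\{|y_i-x_{i4}+x_{i1}|\le ne^{z_i}\ \text{ for } i=i_1,i_2\}$$
holds whenever all samples are typical.

The pair $G$ contains the mean edge $1\to5$. So, under $Z$, the vector $(y_{i_1},y_{i_2})$ is the sum of
$$(a_0+w_1x_{i_11},\ a_0+w_1x_{i_21})$$
and an independent vector, where $a_0,w_1$ are independent standard Gaussians. Its density is at most $1/(2\pi|x_{i_11}-x_{i_21}|)\le n^3$. Therefore
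$$\mathbb E_g[1_{\mathcal A}Z/g]=\int_{\mathcal A}Z\le4n^5e^{z_{i_1}+z_{i_2}} .$$
Whp, $\log g\le-\sum_i(z_i+x_{i1})\le-\sum_iz_i+n$. Markov's inequality now gives, whp,
$$\log Z\le-\sum_iz_i+z_{i_1}+z_{i_2}+2n . \tag{17}$$

**Lower bound on $Z'$.** By (4), $x_{i5}=e^{z_i}\xi_i$, where the variables $\xi_i=E_{i4}+e^{x_{i1}}E_{i5}$ are independent and identically distributed with finite variance. Under $G'$, node $5$ has a constant mean $\mu$ and log-scale $c_0+c_1z_i$. Restrict the integral defining $Z'$ to
$$|\mu|\le e^{z_{i_1}},\qquad|c_0|\le1,\qquad|c_1-1|\le1/\max_i|z_i| .$$
Whp $\log\max_i|z_i|\le e^{CR}=o(n)$, so this region has prior mass at least $e^{z_{i_1}-n}$.

On the region, each log-scale is within $2$ of $z_i$, and each standardized residual has size at most $e^2(|\xi_i|+1)$. By the law of large numbers, whp
$$\log Z'\ge-\sum_iz_i+z_{i_1}-Cn . \tag{18}$$
Combining (16)–(18) gives $\log(Z/Z')\le-\exp_2(R/2)+Cn$ whp. This tends to $-\infty$ because $n=e^{R^2}$, which proves (b). ∎

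### E.3 Almost Every Parameter

For each pair, the parameters at which all edges are active form an open set of full prior measure. By Scheffé's lemma, the law of $X$ depends continuously on $\theta$. The laws with a given active variance graph therefore form a $\sigma$-compact set in the weak topology. By Proposition 3.1(a), applied in both directions, these sets are disjoint for different variance graphs.

Empirical measures converge weakly almost surely. Hence, under the joint law of the prior and the data, $G^V$ is almost surely a measurable function of the infinite sample. By martingale convergence, its posterior converges almost surely to the point mass at its true value. Fubini's theorem gives (c). ∎
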